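\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Exact Tensor Completion without Incoherence using Nonconvex Reweighting and Proximal Alternating Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial-time guarantees for exact low-rank tensor completion rest on incoherence, and for odd orders also on a bounded condition number or orthogonal components. We remove these assumptions. Let $T$ be any rational tensor of fixed order $d\ge3$, side $n$ and multilinear rank $r$, where $r$ is at most a small power of $n$. From $O((nr)^{d/2}\,\mathrm{polylog}(2r))$ uniformly random entries, a polynomial-time algorithm recovers $T$ exactly on $99\%$ of the indices of every mode. It recovers all of $T$ if the factors are in general position, however coherent or ill-conditioned they are. More generally, it recovers all of $T$ when $r$ is replaced by a combinatorial parameter that is at most $\mu r$ for $\mu$-incoherent tensors. When this parameter is bounded, $O(n^{d/2})$ entries suffice. The algorithm alternates between proximal steps on the factors, rank-one steps, and a reweighting driven by a log-determinant regularizer.
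\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} learning is commonly posed as
\[
\min_X\; f(X)+\lambda g(X),
\]
where $f$ measures the fit to the observed entries of a matrix or tensor and $g$ is a surrogate for its rank. A convex surrogate is dominated by the largest components of $X$. Nonconvex ones, such as the log-determinant \cite{fazel} and the log-sum-penalty \cite{cwb}, are meant to behave like the rank, which ignores magnitudes. Yao, Kwok and Guo \cite{ykg} made one of them, the $\ell_{1\text{-}2}$-regularizer, cheap to use by solving its proximal step. Their guarantee is convergence to a critical point. It leaves open whether an efficient nonconvex method can provably ignore magnitudes as the rank does.

The question is most pressing for tensors. For order $d$ and side $n$, the tensor nuclear norm needs few samples \cite{yz} but is NP-hard to compute. The sum of the nuclear norms of the unfoldings is tractable but needs $\Omega(n^{d-1})$ measurements, even Gaussian ones \cite{mhwg}. Nonconvex methods reach about $n^{d/2}$ entries, which is widely believed to be the limit for efficient algorithms \cite{bm}. Their guarantees, however, depend on magnitudes twice: through the incoherence $\mu$ and through a condition number.

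In this paper, we show that neither dependence is needed. Let $\mathcal U_k\subset\R^n$ be the column space of the mode-$k$ unfolding of $T$. Let $r=\max_k\dim\mathcal U_k$ be the multilinear rank, and put
\begin{equation}\label{eq:nu}
\nu(T)=\max_{k}\ \max_{\emptyset\ne F\subset[n]}\frac{\dim\{u\in\mathcal U_k:\operatorname{supp}u\subset F\}}{|F|}.
\end{equation}
This number depends only on which rows of the factor matrices are linearly dependent. It equals $r/n$ for factors in general position, even when $\mu$ is close to $n/r$. It never exceeds the largest leverage score, so $\nu(T)\le\mu r/n$. Some such parameter is unavoidable, since a tensor with one nonzero entry cannot be completed. We prove (Theorem~\ref{thm:full}) that if $\nu(T)\le R/n$ with $R\le n^{c}$, then
\begin{equation}\label{eq:rate}
C\,(nR)^{d/2}\log^{C}(2R)
\end{equation}
random entries suffice to compute $T$ exactly in polynomial time. With a rank bound as the only assumption, we recover $T$ exactly outside a small fraction of the indices (Theorem~\ref{thm:partial}).

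The difficulty is that one sample must be reused across arbitrarily many scales, and the sample is too small for a union bound over all low-rank residuals. The proof rests on two observations. First, when proximal steps on the factors stall, the residual lies almost entirely in the rescaled factor spaces of the \emph{true} tensor. Such residuals have only $O(n)$ parameters, whatever the algorithm did before. Second, if no rank-one step can reduce such a residual, then it points to indices of high leverage. Lowering their weights decreases a potential that depends on the unknown $T$, so this cannot happen often.

The exponent $c$ is small and the polynomial running time is large. The results concern noiseless data, and we report no experiments.

Section~\ref{sec:rev} reviews earlier work and two standard tools. Section~\ref{sec:alg} gives the algorithm and proves partial completion. Section~\ref{sec:ext} extends this to the whole tensor and discusses the exponents in \eqref{eq:rate}. Section~\ref{sec:con} concludes.

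\vspace{4pt}\noindent\textbf{Notation:}
Tensors lie in $(\R^n)^{\otimes d}$, and ``rank'' means multilinear rank. $A_{(k)}$ is the mode-$k$ unfolding, and $A\times_kW$ applies the matrix $W$ in mode $k$. An \emph{index} is a pair $j=(k,i)\in[d]\times[n]$. Its \emph{slab} is the set of entries $e\in[n]^d$ with $e_k=i$. For weights $a$ on the indices, $(a\circ A)_e=A_e\prod_ka_{(k,e_k)}$. For a set $G$ of indices, $A_G=1_G\circ A$. None of these operations increases the rank. We write $\langle A,A'\rangle=n^{-d}\sum_eA_eA'_e$ and $\|A\|^2=\langle A,A\rangle$. A subscript $\Omega$ means that the average is over a multiset $\Omega$ of entries. The norms $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are not normalized. The leverages of a subspace are the diagonal entries of its orthogonal projection. A tensor is \emph{$B$-bit} if its entries are rationals with numerator and denominator at most $2^B$ in absolute value. All constants depend only on $d$.

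\section{Review}\label{sec:rev}

\subsection{Tensor Completion}

Barak and Moitra \cite{bm} gave approximate completion for $d=3$ from about $n^{3/2}$ entries. In the noisy setting, they tied this exponent to the refutation of random 3-SAT. Montanari and Sun \cite{ms} gave spectral algorithms for approximate completion.

For exact completion with $d=3$, Xia and Yuan \cite{xy} obtain a leading term $n^{3/2}r^{7/2}$, and Tong et al.\ \cite{tong} obtain $n^{3/2}r^{5/2}$. Both are multiplied by powers of $\mu$, of the condition number and of $\log n$. Potechin and Steurer \cite{ps} need only $\tilde O(rn^{3/2})$ entries, but for sums of $r$ orthogonal, entrywise flat rank-one tensors. Liu and Moitra \cite{lm} allow incoherent components that are robustly linearly independent, with a polynomial dependence on $r$. These results cover larger ranks than ours. For even $d$ one can also unfold into a square matrix, where the optimal rate under incoherence is now known \cite{hariri}.

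For matrices, Kelner et al.\ \cite{kllst} showed that a rank bound alone permits completion on $99\%$ of the rows and columns. We borrow this form of guarantee. Krishnamurthy and Singh \cite{ks} and Chen et al.\ \cite{cbsw} relax incoherence by choosing which entries to observe. To our knowledge, no earlier efficient algorithm completes coherent tensors of general rank from $n^{d/2}\mathrm{poly}(r)$ uniform entries.

\subsection{Reweighting and Alternating Steps}

Several ingredients of our algorithm are known. Proximal alternating minimization is studied in \cite{abrs}, and greedy rank-one steps in \cite{wang}. Estimating a factor from pairs of observations in a common fiber is the method of \cite{ms,xy}. Rescaling rows to flatten leverage scores, with a log-determinant potential, goes back to Forster \cite{forster}; see also \cite{hm}. It was proposed for coherent matrix completion in \cite{wzz}. The ratio in \eqref{eq:nu} comes from Edmonds' base packing theorem \cite{edmonds}.

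\subsection{Two Standard Tools}

The first tool is Talagrand's inequality for VC-subgraph classes \cite{gg}, combined with the VC bound for semialgebraic classes \cite{gj}. We write $\hE$ for a sample average.

\begin{proposition}[\cite{gg,gj}]\label{pr:vc}
Let $f_y$ be functions on a finite probability space, with $y$ in a subset of $\R^D$. Suppose that at each point, each inequality $f_y>t$ is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $y$. Suppose also that $|f_y|\le L$ and $\E f_y^2\le s^2\le L^2$. For $K$ independent samples, with probability at least $1-e^{-u}$,
\[
\sup_y|\hE f_y-\E f_y|=O\big(s\sqrt{H/K}+LH/K\big),\qquad H=D\log(2L/s)+u .
\]
\end{proposition}

\begin{proposition}[Grothendieck's inequality \cite{krivine}]\label{pr:gro}
If $Q\succeq0$ and $Q_{ii}\le q$ for all $i$, then every real matrix $S$ satisfies $|\sum_{i,i'}S_{ii'}Q_{ii'}|\le2q\max_{x,x'\in[-1,1]^n}|x^\top Sx'|$.
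\end{proposition}

\section{Reweighted Proximal Algorithm}\label{sec:alg}

Fix a $B$-bit tensor $T$ of rank at most $r$, and an integer $R$ with $r\le R\le n^c$. We may assume that $R$ and $n$ exceed large constants. Indeed, raising $R$ to a constant only changes $C$ in \eqref{eq:rate}, and for bounded $n$ all entries are observed. Put
\begin{gather*}
\Lambda=\log^2R,\quad h=\Lambda^4R,\quad \varphi=R^{d+2},\quad K=\lceil nh^d\Lambda^8\rceil,\quad J=\lceil4d\varphi\log n\rceil,\quad\rho=R+J,\\
\eta=n^{-4d\alpha},\qquad\theta=\frac{n^{\alpha}}{\eta n},\qquad\zeta=\eta^4,\qquad M=3(n^\alpha/\zeta)^{d/2},\qquad\Gamma=n^2B .
\end{gather*}
We first choose $\alpha>0$ so small that every quantity $n^{O(\alpha)}$ below is at most $n^{0.01}$. We then choose $c$ so small that every quantity $(R\log n)^{O(1)}$ below is $o(n^\alpha)$.

\subsection{Sampling}

Fix an ordering of the modes, written $1,\dots,d$. An \emph{$l$-pair} is a uniformly random pair $(e,e')$ of entries subject to $e_k=e'_k$ for all $k<l$. Let $\cP_l$ consist of $K_l$ independent $l$-pairs, where $K_d=K$ and $K_l=\lceil n^{1.1}\rceil$ for $l<d$. We use one such family for each of the $d$ cyclic orderings. Let $\Omega$ be the multiset of all entries in the $\cP_l$ with $l<d$, over all these orderings.

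\begin{lemma}\label{lem:sample}
Let each entry be observed independently with probability $p\ge C(R/n)^{d/2}\log^C(2R)$. Except with probability $O(n^{-20})$, the observations can be used to generate all the $\cP_l$ and, independently, $\lceil n^{1/3}\rceil$ independent uniform entries of every slab.
\end{lemma}

\begin{proof}
We may assume $p<1$. Give each observed entry a Poisson multiplicity of parameter $-\log(1-p)$, conditioned to be positive. This produces a Poisson process on the entries. Split it into $O(1)$ independent processes, one for each $\cP_l$ and one for the slabs of each mode. Each has mean size at least $C'\sqrt{Kn^{d-1}}\ge C'n^{d/2}$, with $C'$ as large as we wish. The slab samples follow from a Chernoff bound.

For $\cP_l$, group the points into $n^{l-1}$ cells by their first $l-1$ coordinates. It suffices to form an independent Poisson number of pairs in each cell, with mean $m=2K_l/n^{l-1}$, and to keep $K_l$ of them at random. If $l\le2$, then $m\ge n^{0.1}$ and the mean number of points in a cell is much larger than $m$, so a Chernoff bound suffices.

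If $l\ge3$, then $m\le n^{-1/2}$, and the mean number of points in a cell is at least $C'\sqrt{m/2}$. For $i\le2d+50$, a cell therefore has at least $2i$ points with probability at least $m^i\ge\Pr(\mathrm{Poisson}(m)\ge i)$. The quantile coupling supplies enough points unless some cell needs more than $2d+50$ pairs, which has probability at most $n^{-25}$.
\end{proof}

Tensors of rank at most $n^\alpha$ are polynomials of degree $d+1$ in $O(n^{1+\alpha})$ parameters. By Proposition~\ref{pr:vc}, with probability $1-O(e^{-n})$, all such $A,A'$ and all $l<d$ satisfy
\begin{equation}\label{eq:unif}
|\langle A,A'\rangle_\Omega-\langle A,A'\rangle|+|\hE_{\cP_l}A_eA'_{e'}-\E A_eA'_{e'}|\le n^{-0.04}\|A\|_\infty\|A'\|_\infty .
\end{equation}
We assume \eqref{eq:unif} from now on. The next lemma makes it applicable to coherent tensors.

\begin{lemma}\label{lem:flat}
Let $A$ have rank at most $n^\alpha$.
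\begin{enumerate}
\item[(i)] For all $z,\epsilon>0$, there are weights $w\in(0,1]^{[d]\times[n]}$, equal to $1$ outside at most $zn$ indices of each mode, with $\|w\circ A\|_\infty\le(n^\alpha/z)^{d/2}\|w\circ A\|+\epsilon$.
\item[(ii)] If $s>0$ and $\|A\|_\Omega\le s$, then $\|A_G\|_\infty\le Ms$ for some $G$ that misses at most $\zeta n$ indices of each mode.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q=n^\alpha/(zn)$. In each mode, take an orthonormal basis $V$ of the column space of the unfolding, and minimize
\[
\tfrac12\log\det(\epsilon'I+V^\top D_w^2V)-q\textstyle\sum_i\log w_i
\]
over $w\in(0,1]^n$. Here $D_w=\operatorname{diag}(w)$. The derivatives of the first term in the $\log w_i$ are nonnegative and sum to at most $n^\alpha$. At a minimizer they are at most $q$, with equality where $w_i<1$. So at most $zn$ weights are below $1$. By Cauchy--Schwarz, every $v=D_wVy$ satisfies $v_i^2\le q(\|v\|_2^2+\epsilon'\|y\|_2^2)$. Each fiber of $w\circ A$ has this form with $\|y\|_2\le\|A\|_F$. Apply the inequality in each mode in turn, and take $\epsilon'$ small.

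(ii) Let $s=1$, and apply (i) with $z=\zeta$ and $\epsilon=1$. By \eqref{eq:unif}, the number $x=\|w\circ A\|$ satisfies $x^2\le1+n^{-0.04}(Mx/3+1)^2$. Hence $x\le2$. Take $G=\{j:w_j=1\}$.
\end{proof}

\subsection{The Algorithm}

The state consists of an estimate $X$ and weights $a$ in $(0,1]$. Write
\[
Z=a\circ X,\qquad N=a\circ(T-X),\qquad\sigma=\|N\|_\Omega .
\]
A step either changes $a$ with $X$ fixed, or changes $Z$ (and so $X$) with $a$ fixed. Let $\omega_j$ be the fraction of $\|N\|_\Omega^2$ that comes from the slab of $j$. These fractions sum to $1$ in each mode. The regularizer is
\[
g(Z,\sigma)=\tfrac12\sum_{k=1}^d\log\det\big(I+(n/\sigma)^2Z_{(k)}Z_{(k)}^\top\big).
\]
For $j=(k,i)$, the derivative of its $k$th term in $\log a_j$, at fixed $\sigma$, is
\[
\tau_j=\big[Z_{(k)}Z_{(k)}^\top(Z_{(k)}Z_{(k)}^\top+(\sigma/n)^2I)^{-1}\big]_{ii}.
\]
We call the state \emph{balanced} if $\omega_j\le\varphi/n$ and $\tau_j\le\theta$ for all $j$. Algorithm~\ref{alg:main} keeps the rank of $Z$ at most $\rho$, so the rank of $N$ is at most $n^\alpha$.

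\begin{algorithm}[ht]
\caption{Reweighted proximal completion.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $X=0$ and $a=1$.
\WHILE{$\sigma>2^{-\Gamma}$}
\STATE Perform the first of the following five steps that applies.
\STATE \emph{Halving.} If some $j$ has $\omega_j>\varphi/n$ or $\tau_j>\theta$, halve $a_j$.
\STATE \emph{Truncation.} If there have been $J$ rank-one steps since the last truncation (or the start), project $Z$ in every mode onto the top $R$ left singular vectors of $Z_{(k)}$.
\STATE \emph{Proximal step.} If $\min_W\|N-Z\times_kW\|_\Omega^2+\frac{\eta\sigma^2}{n}\|W\|_F^2\le(1-\eta)\sigma^2$ for some $k$, add $Z\times_kW$ to $Z$ for the minimizer $W$.
\STATE \emph{Rank-one step.} If a candidate $E$ from Algorithm~\ref{alg:cand} has $\|N-\frac12\langle N,E\rangle_\Omega E\|_\Omega^2\le(1-1/\varphi)\sigma^2$, add $\frac12\langle N,E\rangle_\Omega E$ to $Z$.
\STATE \emph{Demotion.} Multiply every $a_j$ by $1-(\omega_j+\omega'_j)/4$, with $\omega'$ from Algorithm~\ref{alg:cand}.
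\ENDWHILE
\RETURN $\widetilde X$, obtained by rounding each entry of $X$ to the nearest rational with denominator at most $2^B$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cand} builds its candidates one mode at a time. Given unit vectors $x_{l+1},\dots,x_d$, define the linear function of $Q$
\[
\Phi_l(A;Q)=\hE_{\cP_l}\Big[A_eA_{e'}\,nQ_{e_le'_l}\prod_{k>l}n\,x_k(e_k)x_k(e'_k)\Big].
\]
With $\E$ in place of $\hE$, it equals $\|A\times_lQ^{1/2}\times_{k>l}x_kx_k^\top\|^2$. Let
\[
\cQ(q)=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{Tr}Q\le R,\ Q_{ii}\le q/n\text{ for all }i\}.
\]
For a mode $k$ and a number $b=2^i/(4d)<\varphi$ with $i\ge0$ an integer, let $S(k,b)$ consist of the mode-$k$ indices with $b/n<\omega_j\le2b/n$ and all indices of other modes with $\omega_j>b/n$. Given $b$, put
\[
t^2=3bh^{d-1},\qquad v=3bh^{d-2},
\]
and let $\psi$ clip each entry to $[-t,t]$. A pair \emph{touches} an index if one of its entries lies in that slab.

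\begin{algorithm}[ht]
\caption{Rank-one candidates.}\label{alg:cand}
\begin{algorithmic}[1]
\STATE Replace $N$ by $N/\sigma$. Choose $S=S(k,b)$ to maximize $\|N_S\|_\Omega$. Use the cyclic ordering in which $k$ is mode $1$.
\STATE Put $Y=\psi(N_S)$ and $\widehat V=\hE_{\cP_d}Y_e^2Y_{e'}^2$. Let $\omega'_j$ be the fraction of $\widehat V$ that comes from pairs touching $j$ (zero if $\widehat V=0$).
\STATE Maximize $\Phi_d(Y;Q)$ over $\cQ(h)$. Branch over the vectors $x_d$ of an orthonormal eigenbasis of the maximizer.
\FOR{$l=d-1,\dots,1$}
\STATE In each branch, maximize $\Phi_l(N_S;Q)$ over $\cQ(\varphi R^{d+3})$, and branch over $x_l$ in the same way.
\ENDFOR
\RETURN $\omega'$ and the $n^d$ tensors $E=n^{d/2}(x_1\otimes\dots\otimes x_d)_S$.
\end{algorithmic}
\end{algorithm}

\subsection{Where the Proximal Steps Stall}

In this subsection and the next, fix a balanced state. Divide $Z$, $N$ and $\widehat T:=a\circ T$ by $\sigma$, so that $N=\widehat T-Z$ and $\|N\|_\Omega=1$. Let $G_0$ be given by Lemma~\ref{lem:flat}(ii) for $N$, and put $\bar N=N_{G_0}$. Balance and \eqref{eq:unif} give, for every set $G$ of indices,
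\begin{equation}\label{eq:bar}
\|\bar N\|_\infty\le M,\qquad\|N-\bar N\|_\Omega^2\le d\varphi\zeta=o(\eta^3),\qquad\|\bar N_G\|^2=\|N_G\|_\Omega^2+o(\eta^3).
\end{equation}

Let $\mathcal V_k$ be spanned by the left singular vectors of $Z_{(k)}$ with singular value at least $1/n$. Let $Z^\flat$ be the projection of $Z$ onto $\bigotimes_k\mathcal V_k$. Then $\|Z-Z^\flat\|_F^2\le d\rho/n^2\le1/n$. By balance, the leverages of $\mathcal V_k$ are at most $2\theta$. So a vector in $\mathcal V_k$ has at most a fraction $2\theta\zeta n=o(\eta^2)$ of its squared norm outside $G_0$.

\begin{lemma}\label{lem:trunc}
A truncation multiplies $\sigma$ by at most $n^d$.
\end{lemma}

\begin{proof}
On $\mathcal V_k$, restriction to $G_0$ has a left inverse $L_k$ of norm at most $2$. Hence $Z^\flat=Z^\flat_{G_0}\times_1L_1\cdots\times_dL_d$. By \eqref{eq:bar}, $\|Z^\flat_{G_0}-\widehat T_{G_0}\|_F=O(n^{d/2})$. So $Z$ is within Frobenius distance $O(n^{d/2})$ of $\widehat T_{G_0}\times_1L_1\cdots\times_dL_d$, which has rank at most $R$. By the Eckart--Young theorem in each mode, truncation moves $Z$ by $O(n^{d/2})$ in Frobenius norm, and thus in every entry.
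\end{proof}

Let $U_k$ be an orthonormal basis of $\mathcal U_k$. Let $D_k$ be the diagonal matrix of the mode-$k$ weights, and $\Pi_k$ the coordinate projection onto the mode-$k$ part of $G_0$. Put $\delta=2^{-3\Gamma}$. Let $P_k$ project onto the left singular vectors of $\Pi_kD_kU_k$ with singular value at least $\delta$, and write $\ell_{(k,i)}=(P_k)_{ii}$. Since $\sigma>2^{-\Gamma}$,
\begin{equation}\label{eq:kill}
\|\widehat T_{G_0}\times_k(I-P_k)\|_F\le\delta\|T\|_F/\sigma\le2^{-\Gamma}.
\end{equation}
Define $N^*=\bar N\times_1P_1\cdots\times_dP_d$. This is a reweighting of an element of the fixed space $\bigotimes_k\mathcal U_k$, and $\|N^*\|^2\le2$. The following lemma is our first observation.

\begin{lemma}\label{lem:stall}
If no proximal step applies, then $\|\bar N-N^*\|^2\le3d\eta$.
\end{lemma}

\begin{proof}
Fix $k$ and let $\Delta=\bar N\times_k(I-P_k)$. It suffices to show $\|\Delta\|^2\le3\eta$. The idea is that, by \eqref{eq:kill}, $\Delta$ is essentially a mode-$k$ multiple of $Z$, so a proximal step could remove it.

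Let $\Pi'$ zero the at most $\zeta n$ mode-$k$ coordinates with $\ell_j>R/(\zeta n)$. Put
\[
\Delta'=\Delta\times_k\Pi',\qquad W=-\Pi'(I-P_k)\Pi_k,\qquad F=Z\times_kW,\qquad F^\flat=Z^\flat\times_kW .
\]
Then $W$ has operator norm at most $1$, and $\|\Delta'\|_\infty\le M(1+\sqrt{R/\zeta})$. Also $\|F-F^\flat\|_F\le n^{-1/2}$, and \eqref{eq:kill} gives $\|F^\flat_{G_0}-\Delta'\|_F\le2n^{-1/2}$.

The mode-$k$ slabs of $F^\flat$ vanish at indices outside $G_0$, and each lies in $\bigotimes_{k'\ne k}\mathcal V_{k'}$. So each has only a fraction $o(\eta^2)$ of its squared norm outside $G_0$. Its entries are at most $(2\theta n)^{(d-1)/2}$ times its root mean square. Therefore
\[
\|F-\Delta'\|=o(\eta),\qquad\|F\|_\infty=n^{O(\alpha)} .
\]
By balance and \eqref{eq:bar}, $\|\bar N\times_k(I-\Pi')\|=o(\eta)$. Thus $\langle\bar N,\Delta'\rangle=\langle\bar N,\Delta\rangle+o(\eta)=\|\Delta\|^2+o(\eta)$. Now \eqref{eq:unif} and \eqref{eq:bar} give
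\[
\|F\|_\Omega^2\le\|\Delta\|^2+o(\eta),\qquad\langle N,F\rangle_\Omega=\|\Delta\|^2+o(\eta).
\]
As $\|W\|_F^2\le n$, the proximal objective at $W$ is at most $1-\|\Delta\|^2+\eta+o(\eta)$. By assumption it exceeds $1-\eta$.
\end{proof}

Combining the lemma with \eqref{eq:bar}, when no proximal step applies we have
\begin{equation}\label{eq:star}
\|N^*_G\|^2=\|N_G\|_\Omega^2+O(\sqrt\eta)\qquad\text{for every }G .
\end{equation}

\subsection{The Rank-One Step}

The sample $\cP_d$ is too small for \eqref{eq:unif}, but it is large enough for tensors like $N^*$. For each $b$, let $\mathcal F_b$ be the class of functions on $d$-pairs
\[
f(e,e')=x(e_d)\,x'(e'_d)\,\psi(A_e)\psi(A_{e'})\qquad\text{with}\qquad\E f^2\le8v .
\]
Here $x,x'\in[-1,1]^n$ and $A=w\circ A_0$, where $A_0\in\bigotimes_k\mathcal U_k$ and $w$ has at most $n/b$ nonzero entries in each mode. Put $\zeta_1=R^{-8d-12}$. Since $1\le v\le t^2$ and $h\le t^2\le R^{2d+2}$,
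\begin{equation}\label{eq:small}
t^4(\sqrt{\zeta_1}+n^{-\alpha})\le1/R .
\end{equation}

\begin{lemma}\label{lem:pairs}
With probability $1-O(n^{-19})$, the following hold for every cyclic ordering.
\begin{enumerate}
\item[(i)] For all $b$ and all $f\in\mathcal F_b$, we have $|\hE_{\cP_d}f-\E f|\le1/(h\Lambda^3)$ and $|\hE_{\cP_d}f^2-\E f^2|\le v$.
\item[(ii)] Any set of at most $\zeta_1n$ indices is touched by at most $\sqrt{\zeta_1}K$ pairs of $\cP_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are $\exp(O((n/b)\log R))$ possible supports of $w$. For each, the class has $O(n/b+R^d)=O(n/b)$ parameters. So Proposition~\ref{pr:vc} and a union bound apply to $f$ and to $f^2$ with $H\le n\Lambda/b$. Then $H/K\le1/(bh^d\Lambda^7)$. For $f$, take $L=t^2$ and $s^2=8v$. The deviation is
\[
O\big(\sqrt{vH/K}+t^2H/K\big)=O(h^{-1}\Lambda^{-7/2}).
\]
For $f^2$, both $L$ and $s$ are multiplied by $t^2=hv$, so the deviation is $O(v\Lambda^{-7/2})$.

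(ii) A pair touches a given set with probability at most $2\zeta_1$. So the bound fails for that set with probability at most $(2e\sqrt{\zeta_1})^{\sqrt{\zeta_1}K}\le e^{-\sqrt{\zeta_1}n}$. There are at most $\exp(\zeta_1n\log(ed/\zeta_1))$ sets.
\end{proof}

We assume these events from now on. We next define the potential that controls demotions; the algorithm never computes it. Let $\kappa=R^2/(\zeta_1n)$ and
\begin{equation}\label{eq:psi}
\Psi(a)=\sum_{k=1}^d\ \min_{w\in(0,1]^n}\Big[\tfrac12\log\det\big(\delta^2I+U_k^\top D_k^2D_w^2U_k\big)-\kappa\sum_i\log w_i\Big].
\end{equation}
Fix minimizers $w$. For $j=(k,i)$, let $y_j^\top$ be row $i$ of $D_wD_kU_k$, and put
\[
\lambda_j=y_j^\top(\delta^2I+U_k^\top D_k^2D_w^2U_k)^{-1}y_j .
\]
As in Lemma~\ref{lem:flat}, $\lambda_j\le\kappa$ for all $j$, and $w_j<1$ for at most $R/\kappa$ indices of each mode.

\begin{lemma}\label{lem:lev}
If $j\in G_0$ and $w_j=1$, then $\ell_j\le4\lambda_j$.
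\end{lemma}

\begin{proof}
Let $j=(k,i)$. A vector in the range of $P_k$ can be written $u=\Pi_kD_kU_kz$ with $\delta\|z\|_2\le\|u\|_2$. Let $q=\delta^2\|z\|_2^2+\|D_wD_kU_kz\|_2^2$. By Cauchy--Schwarz, $(y_{j'}^\top z)^2\le\lambda_{j'}q$ for every mode-$k$ index $j'$. So the indices outside $G_0$ contribute at most $\kappa\zeta nq\le q/2$ to $q$. It follows that $q\le4\|u\|_2^2$, and $u_i^2=(y_j^\top z)^2\le4\lambda_j\|u\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $\|A\|^2\le2$, $Q\in\cQ(q)$ and $s=\|A\times_lQ^{1/2}\|^2>0$. Every orthonormal eigenbasis of $Q$ contains a vector $x$ with $\|A\times_lxx^\top\|^2\ge s/(2R)$ and $n\|x\|_\infty^2\le4q/s$.
\end{lemma}

\begin{proof}
Write $Q=\sum_i\beta_ix_ix_i^\top$, so that $s=\sum_i\beta_i\|A\times_lx_ix_i^\top\|^2$. The terms with $\beta_i<s/4$ contribute at most $s/2$. As $\sum_i\beta_i\le R$, one of the other vectors satisfies the first bound. The second follows from $\beta_ix_ix_i^\top\preceq Q$.
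\end{proof}

The following proposition is our second observation.

\begin{proposition}\label{pr:step}
Suppose that the state is balanced, no proximal step applies, and
\begin{equation}\label{eq:lowlev}
\sum_j(\omega_j+\omega'_j)\lambda_j\le32dR/n .
\end{equation}
Then a rank-one step applies.
\end{proposition}

\begin{proof}
\emph{Step 1: good indices.} Obtain $G_1$ from $G_0$ by removing three kinds of indices:
\begin{itemize}
\item those with $w_j<1$ in \eqref{eq:psi};
\item those given weight below $1$ by Lemma~\ref{lem:flat}(i), applied to $\bar N-N^*$ with $z=n^{-\alpha}$ and $\epsilon=\eta$;
\item those of mode $1$ whose slab contributes more than $\omega_j+1/(4dn)$ to $\|N^*\|^2$.
\end{itemize}
By \eqref{eq:star}, there are $O(\sqrt\eta\,n)$ of the third kind. So $G_1$ misses at most $\zeta_1n$ indices. By Lemma~\ref{lem:stall},
\begin{equation}\label{eq:sup}
\|(N-N^*)_{G_1}\|_\infty\le n^{d\alpha}\sqrt{3d\eta}+\eta\le n^{-\alpha}.
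\end{equation}
Let $G_2=\{j\in G_1:\ell_j\le h/n\}$. Lemma~\ref{lem:lev} and \eqref{eq:lowlev} give
\begin{equation}\label{eq:junk}
\sum_{j\in G_1\setminus G_2}(\omega_j+\omega'_j)\le128d/\Lambda^4 .
\end{equation}

Entries having an index with $\omega_j\le1/(4dn)$ contribute at most $1/4$ to $\|N\|_\Omega^2$. Every other entry has all its indices in one of the $O(\log R)$ sets $S(k,b)$: take the mode in which its $\omega_j$ is smallest. Hence $\|N_S\|_\Omega^2\ge1/\Lambda$. Put
\[
A=N^*_{S\cap G_2},\qquad Y^*=\psi(N^*_{S\cap G_1}).
\]
By balance and \eqref{eq:junk}, $\sum_{j\notin G_2}\omega_j=O(\Lambda^{-4})$. So \eqref{eq:star} gives
\begin{equation}\label{eq:A}
\|A\|^2\ge1/(2\Lambda),\qquad\|N^*_S-A\|=O(\Lambda^{-2}).
\end{equation}

Consider the slab of $N^*$ at a mode-$1$ index of $S\cap G_2$. Its squared Frobenius norm is at most $3bn^{d-1}$, and it lies in the range of $P_2\otimes\dots\otimes P_d$. Apply the leverage bound $h/n$ in modes $2,\dots,d-1$. This shows that each mode-$d$ fiber of $A$ has mean square at most $v$. Applying it also in mode $d$ gives $\|A\|_\infty\le t$. Consequently, for a random $d$-pair,
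\begin{equation}\label{eq:fib}
\E A_e^2A_{e'}^2\le v\|A\|^2\le2v .
\end{equation}
Moreover, each entry of $Y^*$ lies between those of $A$ and $N^*_S$. Thus $Y^*$ is within $O(\Lambda^{-2})$ of both.

\emph{Step 2: variance.} In this step and the next, $\hE$ refers to $\cP_d$. Note that $S$ has at most $n/b$ indices in each mode. Split $\widehat V$ into three parts. Pairs touching the complement of $G_1$ contribute at most $t^4\sqrt{\zeta_1}$, by Lemma~\ref{lem:pairs}(ii). Pairs touching $G_1\setminus G_2$ contribute at most $\widehat V/5$, by \eqref{eq:junk} and the definition of $\omega'$. The others contribute at most $3v+4t^3n^{-\alpha}$, by \eqref{eq:sup}, \eqref{eq:fib} and Lemma~\ref{lem:pairs}(i). Using \eqref{eq:small}, we obtain $\widehat V\le5v$, and then $\hE(Y^*_eY^*_{e'})^2\le6v$.

It follows that $\E(Y^*_eY^*_{e'})^2\le8v$. Otherwise, scaling $Y_e^*Y_{e'}^*$ down gives $f\in\mathcal F_b$ with $\E f^2=8v$ and $\hE f^2\le6v$, contrary to Lemma~\ref{lem:pairs}(i). Hence $x(e_d)x'(e'_d)Y^*_eY^*_{e'}$ belongs to $\mathcal F_b$ for all $x,x'\in[-1,1]^n$.

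\emph{Step 3: mode $d$.} Let $Q\in\cQ(h)$. By Lemma~\ref{lem:pairs}(i) and Proposition~\ref{pr:gro}, $\Phi_d(Y^*;Q)$ is within $2\Lambda^{-3}$ of $\|Y^*\times_dQ^{1/2}\|^2$. Replacing $Y^*$ by $Y$ changes $\Phi_d$ by at most $h(t^2\sqrt{\zeta_1}+2tn^{-\alpha})\le\Lambda^{-3}$. So
\begin{equation}\label{eq:top}
\big|\Phi_d(Y;Q)-\|Y^*\times_dQ^{1/2}\|^2\big|\le3\Lambda^{-3}.
\end{equation}
We use the following consequence of Cauchy--Schwarz. If $P,\Pi$ are orthogonal projections and $A'\times_lP=A'\ne0$, then
\begin{equation}\label{eq:cs}
\|A'\times_l(\Pi P\Pi)^{1/2}\|=\|A'\times_lP\Pi\|\ge\|A'\times_l\Pi\|^2/\|A'\| .
\end{equation}
Let $\Pi$ project onto the mode-$d$ coordinates of $S\cap G_2$, and let $A'$ be $N^*$ restricted to $S\cap G_2$ in the other modes only. Then $A=A'\times_d\Pi$ and $Q_0=\Pi P_d\Pi\in\cQ(h)$. By \eqref{eq:A} and \eqref{eq:cs}, $\|A\times_dQ_0^{1/2}\|\ge1/(3\Lambda)$. Hence $\|Y^*\times_dQ_0^{1/2}\|\ge1/(4\Lambda)$.

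By \eqref{eq:top}, the maximizer $Q$ has $\|Y^*\times_dQ^{1/2}\|\ge1/(5\Lambda)$. Since $Q\preceq I$, we get $\|N^*_S\times_dQ^{1/2}\|\ge1/(6\Lambda)$. Follow the branch $x_d$ given by Lemma~\ref{lem:eig} for $N_S^*$.

\emph{Step 4: the other modes.} Let $A_l=N^*_S\times_{k>l}x_kx_k^\top$ and $s_l=\|A_l\|^2$. Step 3 gives $s_{d-1}\ge1/(72R\Lambda^2)$. We show by downward induction that some branch has $s_{l-1}\ge s_l/(10R)$ and $n\|x_l\|_\infty^2=R^{O(1)}$ for all $l<d$. In particular, all $s_l$ are at least $R^{-d-1}$.

Let $Q\in\cQ(\varphi R^{d+3})$. The entries of $\cP_l$ form a constant fraction of $\Omega$. So by \eqref{eq:bar} and Cauchy--Schwarz, replacing $N_S$ by $\bar N_S$ changes $\Phi_l$ by at most $R^{O(1)}\eta$. By \eqref{eq:unif} and Proposition~\ref{pr:gro}, then replacing $\hE$ by $\E$ changes it by $o(\eta)$. With Lemma~\ref{lem:stall},
\[
\Phi_l(N_S;Q)=\|A_l\times_lQ^{1/2}\|^2+O(\sqrt\eta).
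\]
Let $\Pi$ zero the mode-$l$ coordinates with $\ell_j>\varphi R^{d+3}/n$. There are at most $nR^{-d-2}/\varphi$ of them. By balance and \eqref{eq:star}, their slabs contribute at most $R^{-d-2}+O(\sqrt\eta)\le s_l/2$ to $\|N^*\|^2$, and no more to $\|A_l\|^2$. By \eqref{eq:cs}, the feasible matrix $\Pi P_l\Pi$ gives $\|A_l\times_l(\Pi P_l\Pi)^{1/2}\|^2\ge s_l/4$. So the maximizer gives at least $s_l/5$, and Lemma~\ref{lem:eig} completes the induction.

\emph{Step 5: descent.} The candidate $E$ of this branch has $\|E\|\le1$, $\|E\|_\infty=R^{O(1)}$ and $\langle N^*,E\rangle^2=s_0\ge R^{-d-1}$. By Lemma~\ref{lem:stall}, \eqref{eq:unif} and \eqref{eq:bar}, $\langle N,E\rangle_\Omega^2\ge s_0/2$ and $\|E\|_\Omega^2\le2$. So the step lowers $\|N\|_\Omega^2$ by at least $s_0/4\ge1/\varphi$.
\end{proof}

\subsection{Convergence}

Lowering all the weights would make $\sigma$ small without learning anything. We now show that, for most indices, the weights fall far more slowly than $\sigma$.

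\begin{proposition}\label{pr:conv}
Algorithm~\ref{alg:main} stops after $\mathrm{poly}(n,B)$ steps. Its output satisfies $\widetilde X_G=T_G$ for a set $G$ that misses $O(nr/R)$ indices. If $\nu(T)\le R/n$, then $G$ misses only $O(n/\varphi)$ indices.
\end{proposition}

\begin{proof}
Consider any time at which $\sigma>2^{-\Gamma}$. Let $\cD$ be the sum of all decreases of $\log\sigma$ so far. Write
\[
\cM=\sum_j\log(1/a_j)=\cM_{\rm half}+\cM_{\rm dem},
\]
according to whether the contributions came from halvings or from demotions.

\emph{Descent.} Only a truncation can increase $\log\sigma$, and by Lemma~\ref{lem:trunc} it does so by at most $d\log n$. The preceding $J$ rank-one steps add at least $J/(2\varphi)\ge2d\log n$ to $\cD$. So the net decrease of $\log\sigma$ is at least $\cD/2$. Initially $\sigma\le2^B$, and hence $\cD\le4\Gamma$. In particular, there are $O(\Gamma/\eta)$ proximal and rank-one steps.

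\emph{Halvings.} A halving with $\omega_j>\varphi/n$ multiplies $\sigma^2$ by $1-3\omega_j/4$. So there are $O(n\Gamma/\varphi)$ of these.

For the other halvings, we follow $g$, which is nonnegative and starts at $0$. Changes of $\sigma$ increase it by at most $d\rho\cD$ in total. At fixed $\sigma$, lowering weights or truncating does not increase it. A proximal step has $\|W\|_F^2\le n/\eta$, and a rank-one step moves $Z$ by at most $n^d\sigma$ in Frobenius norm. So each increases $g$ by $O(\rho\log n)$. A halving with $\tau_j>\theta$ multiplies one determinant by $1-3\tau_j/4$, and so lowers $g$ by at least $3\theta/8$. The number of such halvings is therefore
\[
O\Big(\frac{\Gamma\rho\log n}{\eta\theta}\Big)=O\Big(\frac{n\Gamma\rho\log n}{n^\alpha}\Big).
\]
Altogether $\cM_{\rm half}=O(n\Gamma/\varphi)$.

\emph{Demotions.} The potential $\Psi$ starts below $1$, and lowering weights does not increase it. At a demotion, let $m_j=(\omega_j+\omega'_j)/4\le1/2$. Since $\sum_j\omega_j=d$ and $\sum_j\omega'_j\le d+1$, the demotion increases $\cM$ by between $d/4$ and $2d$. Keep the same $w$ in \eqref{eq:psi} and use $\log\det(I-H)\le-\operatorname{Tr}H$. This shows that $\Psi$ falls by at least
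\[
\tfrac12\sum_j\big(1-(1-m_j)^2\big)\lambda_j\ge\tfrac12\sum_jm_j\lambda_j\ge4dR/n .
\]
The last inequality holds because \eqref{eq:lowlev} must fail, by Proposition~\ref{pr:step}. Hence
\begin{equation}\label{eq:dem}
\Psi(a)\le1-2(R/n)\cM_{\rm dem}.
\end{equation}
Since $\Psi\ge dr\log\delta$, we get $\cM_{\rm dem}=O(n\Gamma r/R)$, and so $\cM=O(n\Gamma r/R)$. This bounds the number of steps.

Now suppose $\nu(T)\le R/n$. Fix a mode, and let $b_i\in(0,1]$ be the diagonal entries of $D_kD_w$. Choose a basis $\mathcal B$ among the rows of $U_k$ greedily, in decreasing order of $b_i$. For each set $F=\{i:b_i<s\}$,
\[
|\mathcal B\cap F|=\dim\{u\in\mathcal U_k:\operatorname{supp}u\subset F\}\le(R/n)|F| .
\]
Integrating against $ds/s$ gives $\sum_{i\in\mathcal B}\log(1/b_i)\le(R/n)\sum_i\log(1/b_i)$. Clearing denominators in fibers of $T$ gives an integer basis of $\mathcal U_k$ with entries at most $2^{(n+1)B}$. So every nonzero maximal minor of $U_k$ is at least $2^{-O(RnB)}$ in absolute value. By the Cauchy--Binet formula and $\kappa\ge R/n$,
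\[
\Psi(a)\ge-(R/n)\cM-O(RnB).
\]
With \eqref{eq:dem}, this gives $\cM_{\rm dem}\le\cM_{\rm half}+O(n^2B)$. Thus $\cM=O(n\Gamma/\varphi)$ in this case.

\emph{Output.} The last step adds $O(1)$ to $\cM$. At termination, only $O(\cM/\Gamma)$ indices have $a_j<2^{-\Gamma/(2d)}$. Remove them from the set given by Lemma~\ref{lem:flat}(ii) for $N$ and $s=2^{-\Gamma}$, and call the result $G$. Then
\[
\|(X-T)_G\|_\infty\le M2^{-\Gamma/2}<2^{-2B-1}.
\]
Distinct rationals with denominators at most $2^B$ differ by at least $2^{-2B}$, so the rounding is exact on $G$.
\end{proof}

Each step consists of polynomially many least-squares problems, eigendecompositions and semidefinite programs over bounded sets containing a ball of radius $1/\mathrm{poly}(n)$. The estimates above tolerate an error of $n^{-C}$ in these computations, after normalizing by $\sigma$. The bounds on $\cM$ and $g$ show that $1/a_j$, $1/\sigma$ and $\|Z\|_F$ stay below $2^{\mathrm{poly}(n,B)}$ inside the loop. We may therefore round the weights, and the core and factors of $X$, to $\mathrm{poly}(n,B)$ bits after each step. This preserves the rank bound and changes the potentials negligibly. The final rounding uses continued fractions. Hence the running time is polynomial in the bit model.

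Taking $R=\lceil C'r/\varepsilon\rceil$ for a large constant $C'$, we obtain our first main result.

\begin{theorem}\label{thm:partial}
For each $d\ge3$ there are $c,C>0$ with the following property. Let $T$ be any $B$-bit tensor of multilinear rank at most $r$. Let $\varepsilon\in(0,1)$ satisfy $r/\varepsilon\le n^c$. Observe each entry independently with probability
\[
p\ge\min\Big\{1,\ C\Big(\frac r{\varepsilon n}\Big)^{d/2}\log^C\frac{2r}\varepsilon\Big\}.
\]
Given $r,\varepsilon,B,p$ and the observations, a randomized algorithm runs in time $\mathrm{poly}(n,B)$. With probability at least $1-n^{-10}$, its output equals $T$ on a set $I_1\times\dots\times I_d$ with $|I_k|\ge(1-\varepsilon)n$ for all $k$.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Completing the Whole Tensor}

When $\nu(T)\le R/n$, so few indices are missed in Proposition~\ref{pr:conv} that their slabs can be repaired without locating them.

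\begin{theorem}\label{thm:full}
For each $d\ge3$ there are $c,C>0$ with the following property. Let $T$ be any $B$-bit tensor with $\nu(T)\le R/n$, where $1\le R\le n^c$. Observe each entry independently with probability
\[
p\ge\min\big\{1,\ C(R/n)^{d/2}\log^C(2R)\big\}.
\]
Given $R,B,p$ and the observations, a randomized algorithm runs in time $\mathrm{poly}(n,B)$ and outputs $T$ with probability at least $1-n^{-10}$.
\end{theorem}

\begin{proof}
Taking $F=[n]$ in \eqref{eq:nu} shows that $T$ has rank at most $R$. By Proposition~\ref{pr:conv}, $\widetilde X_G=T_G$ for an unknown $G$ that misses $O(nR^{-d-2})$ indices. By \eqref{eq:nu}, every nonzero vector of $\mathcal U_k$ has at least $n/R$ nonzero entries. By induction on the number of factors, every nonzero element of $\bigotimes_{k\ge2}\mathcal U_k$ has at least $(n/R)^{d-1}$.

Write $T(i,f)$ for an entry, with $i\in[n]$ and $f\in[n]^{d-1}$. To repair slab $(1,i)$, perform the following trial. Take $20R^d$ unused positions $f$ from the slab sample of Lemma~\ref{lem:sample}, and draw $20R^2$ uniform indices $i'\in[n]$. Solve
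\[
\sum_{i'}z_{i'}\widetilde X(i',f)=T(i,f)\qquad\text{at the chosen positions }f,
\]
and predict the slab $\sum_{i'}z_{i'}\widetilde X(i',\cdot)$. Consider three events.
\begin{itemize}
\item All the $i'$ and all coordinates of the chosen $f$ lie in $G$. This fails with probability $O(R^{-2})$.
\item The slabs $T(i',\cdot)$ span the space $\mathcal S$ generated by all mode-$1$ slabs of $T$. Until they do, each draw raises the dimension with probability at least $1/R$. Since $\dim\mathcal S\le R$, Markov's inequality bounds the failure probability by $1/20$.
\item No nonzero element of $\mathcal S$ vanishes at all the chosen $f$. Until this holds, each draw lowers the dimension of the kernel with probability at least $R^{1-d}$. Again the failure probability is at most $1/20$.
\end{itemize}
On these events the system is solvable, and every solution has $\sum_{i'}z_{i'}T(i',\cdot)=T(i,\cdot)$. So with probability at least $4/5$, the prediction is correct at every $f$ whose coordinates lie in $G$. Take the entrywise majority over $O(\log n)$ independent trials, which use fewer than $n^{1/3}$ positions. The failure probability becomes at most $n^{-20}$.

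Doing this for every $i$ adds all mode-$1$ indices to $G$. Repeating it for modes $2,\dots,d$, each time with the updated $\widetilde X$, yields $T$.
\end{proof}

One may take $R=r$ for factors in general position and $R=\lceil\mu r\rceil$ for $\mu$-incoherent tensors. For $d=3$ and $\mu r\le n^c$, the latter gives $O((\mu rn)^{3/2}\log^C(2\mu r))$ entries. Compared with \cite{xy,tong}, this lowers the exponent of $r$ and removes both the condition number and all factors of $\log n$. Since the multilinear rank is at most the CP rank, the results also cover sums of rank-one terms that are nearly parallel or nearly cancel.

\subsection{The Exponents}

We do not prove a computational lower bound. The evidence in \cite{bm} for the exponent of $n$ concerns noisy data, and special noiseless cases such as rank one are easier. However, the exponent of $R$ cannot be improved without improving that of $n$.

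\begin{proposition}
Suppose Theorem~\ref{thm:full} holds with sampling rate $C(R/n)^{d/2}R^{-\beta}$ for some $\beta>0$. Then there is $\beta'>0$ such that all $B$-bit tensors of side $m$ with $\nu=O(1/m)$ can be completed in polynomial time from $O(m^{d/2-\beta'})$ random entries.
\end{proposition}

\begin{proof}
Pad the tensor with zeros to side $n=\lceil m^{1+c/2}\rceil$. This does not change $\nu$, so we may take $R=\Theta(n/m)\le n^c$. Observations of the padding can be simulated. The assumed rate is $O(m^{-d/2-\beta c/2})$, so $\beta'=\beta c/2$ works.
\end{proof}

\section{Conclusion}\label{sec:con}

We showed that a nonconvex method can complete low-rank tensors exactly at the $n^{d/2}$ rate, with a sample size that depends only on linear dependencies in the factors. Magnitudes affect only the running time, through the bit length. Three questions remain. The first is to allow $R$ beyond a small power of $n$. The second is to obtain sharp error bounds under noise. The third is whether the semidefinite programs in the rank-one step can be replaced by steps as cheap as the closed-form proximal step of \cite{ykg}.

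\begin{thebibliography}{99}
\bibitem{fazel} M. Fazel, H. Hindi, and S. Boyd, ``Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices,'' in \emph{Proc. American Control Conf.}, 2003.
\bibitem{cwb} E. Cand\`es, M. Wakin, and S. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, 2008.
\bibitem{ykg} Q. Yao, J. T. Kwok, and X. Guo, ``Fast learning of nonconvex $\ell_{1\text{-}2}$-regularizer using the proximal gradient algorithm,'' arXiv:1610.09461, 2016.
\bibitem{yz} M. Yuan and C.-H. Zhang, ``On tensor completion via nuclear norm minimization,'' \emph{Found. Comput. Math.}, 2016.
\bibitem{mhwg} C. Mu, B. Huang, J. Wright, and D. Goldfarb, ``Square deal: Lower bounds and improved relaxations for tensor recovery,'' in \emph{Proc. ICML}, 2014.
\bibitem{bm} B. Barak and A. Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' in \emph{Proc. COLT}, 2016.
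\bibitem{ms} A. Montanari and N. Sun, ``Spectral algorithms for tensor completion,'' \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{xy} D. Xia and M. Yuan, ``On polynomial time methods for exact low-rank tensor completion,'' \emph{Found. Comput. Math.}, 2019.
\bibitem{tong} T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi, ``Scaling and scalability: Provable nonconvex low-rank tensor estimation from incomplete measurements,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{ps} A. Potechin and D. Steurer, ``Exact tensor completion with sum-of-squares,'' in \emph{Proc. COLT}, 2017.
\bibitem{lm} A. Liu and A. Moitra, ``Tensor completion made practical,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.
\bibitem{kllst} J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, ``Matrix completion in almost-verification time,'' arXiv:2308.03661, 2023.
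\bibitem{ks} A. Krishnamurthy and A. Singh, ``Low-rank matrix and tensor completion via adaptive sampling,'' arXiv:1304.4672, 2013.
\bibitem{cbsw} Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, ``Completing any low-rank matrix, provably,'' \emph{J. Mach. Learn. Res.}, 2015.
\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, ``Proximal alternating minimization and projection methods for nonconvex problems,'' \emph{Math. Oper. Res.}, 2010.
\bibitem{wang} Z. Wang, M.-J. Lai, Z. Lu, W. Fan, H. Davulcu, and J. Ye, ``Orthogonal rank-one matrix pursuit for low rank matrix completion,'' \emph{SIAM J. Sci. Comput.}, 2015.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{hm} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.
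\bibitem{wzz} S. Wang, T. Zhang, and Z. Zhang, ``Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion,'' arXiv:1412.7938, 2014.
\bibitem{edmonds} J. Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards B}, 1965.
\bibitem{gg} E. Gin\'e and A. Guillou, ``On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2001.
\bibitem{gj} P. Goldberg and M. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, 1995.
\bibitem{krivine} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Adv. Math.}, 1979.
\end{thebibliography}

\end{document}
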